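# The synchronization limit of large delayed networks with arbitrary memoryless couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant symmetric linear couplings with a uniform delay $\tau$ cannot bring the mean squared width of a large noisy network below about $3.064\,D\tau$, where $D$ is the noise intensity. We determine the corresponding limit for arbitrary memoryless couplings, which may be nonlinear, directed and time dependent. Each node has a reaction time $\tau_i$, and each link may add a transmission delay. If short-time displacements of the network average have variance $o(N)$, the time-averaged mean squared width of $N\to\infty$ nodes is at least $2D\bar\tau+\frac12D\tau_{\min}$. The bound is sharp when the transmission delays may be chosen and the reaction times take finitely many values, each on a positive fraction of the nodes. It is then approached by smooth time-independent couplings with large gains of both signs. For equal reaction times, the best width at mean coupling strength $\lambda$ is exactly $D\tau[\frac52+\frac23(\lambda\tau-\frac32)^2]$ as $N\to\infty$. If all delays are strictly uniform, the limit lies between $2.5\,D\tau$ and $2.9\,D\tau$.

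---

Agents that keep in step by reacting to one another face two obstacles [1,2]. Noise drives them apart, and delay makes every correction out of date. Without delay, the effect of noise can be made as small as desired by strengthening the couplings. With delay, strong couplings overshoot. One therefore wants to know how well any network can synchronize at a given noise level and delay.

Hunt, Korniss and Szymanski [3] raised this question for constant symmetric linear couplings with a uniform delay $\tau$. They found numerically that a mode of strength $\lambda$ has variance $D\tau f(\lambda\tau)$, where $f$ has a single minimum. Hod [4] approximated $f$ analytically and analyzed the long-lived oscillations near the stability threshold. The exact function is [5,6]

$$
f(\Lambda)=\frac{1+\sin\Lambda}{\Lambda\cos\Lambda},\qquad \min f\approx f(0.739)\approx3.064 . \tag{1}
$$

Ghaedsharaf *et al.* [7] proved the resulting optimum over constant symmetric networks for general quadratic outputs. Ref. [6] formulated the model with separate reaction and transmission delays and analyzed special linear networks.

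These results rest on linearity and time independence, so they do not show which part of the limit is imposed by the delay itself. Causality gives the bound $2D\tau$, because the most recent noise cannot yet have been corrected. Approaching it calls for a predictor with memory [8]; related bounds for general feedback appear in [9]. When memory is restricted, nonlinear rules can outperform linear ones [10], and periodic gains can help a delayed system [11].

In this Letter we find the limit for all memoryless couplings with the delay structure of [6]. To our knowledge, no bound beyond the causal one was known for this class.

We begin with the model. There are $N$ nodes, with $h_i(t)=0$ for $t\le0$ and

$$
\partial_t h_i(t)=F_i\big(t;h_1(t-\theta_{i1}),\dots,h_N(t-\theta_{iN})\big)+\eta_i(t),
\qquad \theta_{ij}=\tau_i+\tau_{ij}. \tag{2}
$$

Here $\tau_i>0$ is the reaction time of node $i$, and $\tau_{ij}\ge0$ is a transmission delay, with $\tau_{ii}=0$. The noise is centered and Gaussian, with $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. We write $\bar\tau$, $\sigma=\tau_{\min}$ and $\tau_{\max}$ for the mean, smallest and largest reaction times.

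The functions $F_i$ are measurable and depend on the states only through their differences. Let $u_i(t)$ be the value of $F_i$ along the trajectory. We assume only that $\int_0^T\langle u_i^2\rangle dt<\infty$ for every $T$. The model of [6] is the case $F_i=-\sum_jC_{ij}[h_i(t-\tau_i)-h_j(t-\theta_{ij})]$. In [3,4] one also has $\theta_{ij}=\tau$ and $C_{ij}=C_{ji}\ge0$.

Let $\bar h=N^{-1}\sum_ih_i$ and $w^2=N^{-1}\sum_i(h_i-\bar h)^2$. A steady state need not exist, so we use time averages:

$$
W=\liminf_{T\to\infty}\frac1T\int_0^T\langle w^2(t)\rangle dt,\qquad
V=\limsup_{T\to\infty}\frac1T\int_0^T{\rm Var}\big[\bar h(t)-\bar h(t-2\tau_{\max})\big]dt . \tag{3}
$$

The quantity $V$ measures the common motion, which the width does not see but which transmission delays can feed back into the differences. In the model of [3,4], $V=4D\tau/N$. We shall need only $V=o(N)$.

The coupling strength of node $i$ is defined, for $t\ge\tau_i+\sigma$, by

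$$
\lambda_i(t)=-\frac{\langle u_i(t)\,\Xi_i(t)\rangle}{2D\sigma},\qquad
\Xi_i(t)=\int_{t-\tau_i-\sigma}^{t-\tau_i}\eta_i(s)\,ds . \tag{4}
$$

We show below that this equals $-\langle\partial F_i/\partial h_i\rangle$ when $F_i$ is smooth with polynomially bounded derivatives. In the linear model it is $\sum_{j\ne i}C_{ij}$. Let $\lambda$ be the long-time average of $N^{-1}\sum_i\lambda_i(t)$, when it exists, and put

$$
\mathcal L(\lambda)=2D\bar\tau+2D\int_0^\sigma(1-\lambda v)^2dv
=2D\bar\tau+D\sigma\Big[\tfrac12+\tfrac23\big(\lambda\sigma-\tfrac32\big)^2\Big]. \tag{5}
$$

**Theorem 1.** *Every network (2) satisfies*

$$
\big(\sqrt W+\sqrt{V/N}\,\big)^2\ \ge\ 2D\bar\tau+\tfrac12D\tau_{\min}. \tag{6}
$$

*If $\lambda$ exists, the right side may be replaced by $\mathcal L(\lambda)$.*

**Theorem 2.** *Let the reaction times take finitely many fixed values, each on a fraction of the nodes that has a positive limit as $N\to\infty$. Fix a real $\lambda$ and $\varepsilon>0$. For all large $N$ there are symmetric transmission delays and smooth time-independent couplings (2) such that $W\le\mathcal L(\lambda)+\varepsilon$, the mean coupling strength is within $\varepsilon$ of $\lambda$, and $V$ is bounded independently of $N$.*

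**Theorem 3.** *Suppose that $\theta_{ij}=\tau$ for all $i,j$. Then every network (2) satisfies $W\ge\frac52D\tau(1-1/N)$, with no condition on $V$. For all large $N$, some smooth time-independent couplings give $W<2.9\,D\tau$.*

The upper bounds also hold with $\limsup$ in the definition of $W$. In the proofs we scale the states so that $2D=1$, and write $B_i(t)=\int_0^t\eta_i$.

We first prove the lower bounds. The idea is that a node's mean response to its own noise is forced to have a particular shape for a time $\tau_i+\sigma$, whatever the couplings are.

For a square-integrable random variable $X$, define $R_i[X]\in L^2(0,\infty)$ by

$$
\Big\langle X\int g\,dB_i\Big\rangle=\int g(s)\,R_i[X](s)\,ds\qquad\text{for all }g\in L^2(0,\infty).
$$

If $X$ is determined by the noise up to time $t$, then $R_i[X](s)=0$ for $s>t$. Bessel's inequality gives

$$
\sum_i\|R_i[X]\|_2^2\le{\rm Var}\,X . \tag{7}
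$$

This standard bound is a form of the fluctuation–response inequality [12].

Fix $i$ and $t$, and suppose that $a=t-\tau_i-\sigma\ge0$. Let $\mathcal G$ be the $\sigma$-field generated by $B_i$ up to time $a$ and by all the other $B_j$. Until time $a+\sigma$, every force in the network depends only on states at times up to $a$, and is therefore $\mathcal G$-measurable. Hence $h_j(t-\theta_{ij})$ is $\mathcal G$-measurable for $j\ne i$, while

$$
h_i(t-\tau_i)=\Xi_i(t)+(\text{a }\mathcal G\text{-measurable variable}). \tag{8}
$$

Thus $u_i(t)$ depends on the noise of node $i$ in $(a,a+\sigma)$ only through its integral $\Xi_i(t)$. For smooth $F_i$, Gaussian integration by parts in this variable [13] gives the derivative form of (4).

If $g$ is supported in $(a,a+\sigma)$ and $\int g=0$, then $\int g\,dB_i$ is independent of $(\mathcal G,\Xi_i(t))$, and so is uncorrelated with $u_i(t)$. It follows that $R_i[u_i(t)]$ is constant on this interval. By (4), the constant is $-\lambda_i(t)$. Moreover, $R_i[u_i(t)](s)=0$ for $s>t-\tau_i$.

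Now use $h_i(t)=B_i(t)+\int_0^tu_i$. For $t\ge t_0=3\tau_{\max}$ we obtain, almost everywhere,

$$
\begin{aligned}
R_i[h_i(t)](s)&=1, && t-\tau_i<s<t,\\
R_i[h_i(t)](t-\tau_i-v)&=1-\int_{t-v}^t\lambda_i(t')\,dt', && 0<v<\sigma .
\end{aligned} \tag{9}
$$

Let $Q_i(t)$ be the integral of $R_i[h_i(t)]^2$ over these two intervals, and let $A$ be a primitive of $N^{-1}\sum_i\lambda_i$. By convexity,

$$
\frac1N\sum_iQ_i(t)\ge\bar\tau+\int_0^\sigma\big[1-A(t)+A(t-v)\big]^2dv . \tag{10}
$$

Time dependence cannot lower the average of the last term. To see this, put

$$
I_T=\frac1T\int_{t_0}^T\!\int_0^\sigma[1-A(t)+A(t-v)]^2dv\,dt,\qquad
\lambda_T=\frac1{T\sigma}\int_{T-\sigma}^TA ,
$$

and let $T\to\infty$ along a sequence on which $I_T$ is bounded. Then

$$
\sigma\int_{T-\sigma}^T(A-T\lambda_T)^2=\iint_{T-\sigma<s<t<T}[A(t)-A(s)]^2\,ds\,dt=O(T).
$$

By Cauchy–Schwarz, uniformly for $0\le v\le\sigma$,

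$$
\frac1T\int_{t_0}^T[A(t)-A(t-v)]\,dt=\frac1T\int_{T-v}^TA+O(T^{-1})=\lambda_Tv+O(T^{-1/2}).
$$

A second application of Cauchy–Schwarz, in $t$, gives

$$
\sqrt{I_T}\ \ge\ \Big[\int_0^\sigma(1-\lambda_Tv)^2dv\Big]^{1/2}-o(1)\ \ge\ \sqrt{\sigma/4}-o(1). \tag{11}
$$

If $\lambda$ exists, then $\lambda_T\to\lambda$.

On the intervals in (9) we have

$$
R_i[h_i(t)]=R_i[h_i(t)-\bar h(t)]+R_i[\bar h(t)-\bar h(t-2\tau_{\max})].
$$

We may assume that $W$ and $V$ are finite. Apply the triangle inequality in the variables $(i,t,s)$, and then (7). Along a sequence of times $T$ realizing $W$, the time average of $N^{-1}\sum_iQ_i$ is at most $(\sqrt W+\sqrt{V/N})^2+o(1)$. In particular $I_T$ is bounded there, and (10) and (11) prove Theorem 1.

For uniform delays, let $O$ be an $(N-1)\times N$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. Since $F$ depends only on differences, $x=Oh$ obeys

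$$
\partial_tx=OF\big(t;O^{\mathsf T}x(t-\tau)\big)+O\eta .
$$

The derivation of (9)–(11) did not use dependence on differences, so it applies to this system of $N-1$ variables. We have $Nw^2=|x|^2$ and, by (7), $\langle x_k^2\rangle\ge Q_k$. This proves the lower bound of Theorem 3.

We turn to the constructions. To approach (5), a node must follow the ramp in (9) and then cancel what remains of the disturbance at once. This requires its own past values, which it cannot store. It can, however, send them to another node and receive them back. We first arrange this with periodic linear gains, and afterwards remove the time dependence.

A *cell* is a finite linear system

$$
\partial_tz_i(t)=\sum_jK_{ij}(t)\,z_j(t-\theta_{ij})+\eta_i(t), \tag{12}
$$

with delays as in (2) and a smooth matrix $K$ of period $P$. It is *stable* if its noise-free propagator decays exponentially, in the supremum norm on histories. It is *deformable* if $K=K^1$ for a smooth family $K^\mu$, $0\le\mu\le1$, of stable cells with the same period and delays, where $K^0$ is constant in time. In a stable cell, node $i$ has a periodic steady-state variance $v_i(t)$. We call the period averages of $v_i$ and $-K_{ii}$ its *cost* and its *strength*.

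We shall use an elementary form of a classical stability criterion.

**Lemma 1.** *Let $a(t)\ge0$ be continuous, periodic and not identically zero, with $\int_{t-\tau}^ta\le\vartheta<1$ for all $t$. Then $\dot x=-a(t)x(t-\tau)$ is stable.*

*Proof.* Write $\dot x=-ax+a[x(t)-x(t-\tau)]$. After one delay has elapsed, the bracket is at most $\vartheta\max_{[t-2\tau,t]}|x|$ in modulus. Suppose that $|x|\le M$ on $[t_1-2\tau,t_1]$. Variation of constants shows first that $|x|\le M$ thereafter, and then that

$$
|x(t)|\le M\Big[\vartheta+(1-\vartheta)e^{-\int_{t_1}^ta}\Big].
$$

Iterating this bound gives exponential decay. ∎

**Lemma 2.** *Fix finitely many reaction times $\tau\ge\sigma$, a real $\lambda$ and $\varepsilon>0$. There are $P>2\pi e\sigma$, $L$ and $C_0$ with the following property. For each of these $\tau$ and every $n$, there is a deformable cell of period $P$, with symmetric transmission delays, consisting of:*

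- *$n$ "workers" with reaction time $\tau$, cost at most $\tau+\int_0^\sigma(1-\lambda v)^2dv+\varepsilon$, and strength within $\varepsilon$ of $\lambda$;*
- *at most $L$ "relays" with reaction time $\sigma$, and with cost and strength in $[0,C_0]$.*

*Proof.* We start with an ideal worker $x$ that receives instantaneous kicks. Take an integer $q\ge2$ and a step $\delta\in(\sigma/q,\sigma/(q-1))$ such that none of the ratios $\tau/\delta$ is an integer. Let $P$ be a large multiple of $\delta$. In the period $[0,P)$, the reading times are $r_k=k\delta$ and the kick times are $r_k+\tau$. Here $0\le k\le k_*$, where $k_*\ge q$ is the largest index with $r_k+\tau<P$.

Set $\xi_0=x(0)$, $\xi_k=B(r_k)-B(r_{k-1})$ for $k\ge1$, and $\xi_k=0$ for $k<0$. For a parameter $\mu\in[0,1]$, the $k$th kick is

$$
J_k=-\mu^2\Big[\lambda\delta\sum_{j=0}^{q-1}\xi_{k-j}+(1-\lambda q\delta)\,\xi_{k-q}\Big]-\frac{1-\mu^2}{2}\,\xi_0\,\mathbf 1_{k=0}. \tag{13}
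$$

The rule restarts in every period. Without noise it gives $x(P)=\frac12(1-\mu^2)x(0)$.

For $\mu=1$, from kick $k$ until the next kick or the end of the period,

$$
x(t)=B(t)-B(r_k)+\sum_{j=0}^{q-1}\big[1-\lambda(j+1)\delta\big]\xi_{k-j}. \tag{14}
$$

When $k\ge q$ this does not involve $\xi_0$, and its variance is at most

$$
\tau+\delta+\delta\sum_{j=1}^q(1-\lambda j\delta)^2 .
$$

The same bound holds for $x(P)$. On the initial interval $[0,r_q+\tau]$ of each period, the variance is therefore bounded independently of $P$. Taking $q$ large, and then $P$ large, we obtain the required cost with $\varepsilon/2$ to spare.

Next we express the kicks through readings of $x$. We have

$$
S_k:=\xi_0+\dots+\xi_k=x(r_k)-\sum_{l:\ r_l+\tau<r_k}J_l .
$$

Since $\tau>(q-1)\delta$, only indices $l\le k-q$ occur in the last sum. The bracket in (13) is $\lambda\delta S_k$ plus a combination of $S_{k-q}$ and $S_{k-q-1}$, where $S_l=0$ for $l<0$. Induction on $k$ gives

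$$
J_k=a_{kk}\,x(r_k)+\sum_{0\le l\le k-q}a_{kl}\,x(r_l). \tag{15}
$$

The coefficients are polynomials in $\mu$, and all except $a_{00}$ are divisible by $\mu^2$. At $\mu=0$ we have $a_{00}=-\frac12$. At $\mu=1$ we have $a_{kk}=-\lambda\delta$, so $-P^{-1}\sum_ka_{kk}\to\lambda$ as $P\to\infty$.

The first term of (15) has delay $\tau$ and is available to the worker directly. Every other term has delay $\tau+(k-l)\delta>\tau+\sigma$, which leaves time for a round trip. For each such pair $(k,l)$ we introduce one relay $y$, with transmission delay

$$
d=\tfrac12\big[(k-l)\delta-\sigma\big]>0
$$

to and from each worker. The number of relays does not depend on $n$.

Choose a smooth $\varphi\ge0$ supported in $(0,1)$ with $\int\varphi=1$, and put $\psi=-\varphi''/\int\varphi'^2$. Then $\int\psi=0$ and $\int\psi\varphi=1$. For a small duration $\nu$, let $[g]_s(t)=\nu^{-1}g((t-s)/\nu)$, repeated with period $P$. We replace the kicks by the following forces, summed over $k$ and over the pairs $(k,l)$:

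$$
\begin{aligned}
&\text{on the worker:} && a_{kk}\,[\varphi]_{r_k+\tau}(t)\,x(t-\tau),\\
&\text{on relay }(k,l): && \mu\,[\varphi']_{r_l+\sigma+d}(t)\,x(t-\sigma-d),\\
&\text{on the worker:} && (a_{kl}/\mu)\,[\psi]_{r_k+\tau}(t)\,y(t-\tau-d).
\end{aligned} \tag{16}
$$

The last two are a pulsed version of the Lie-bracket device of geometric control [14].

All $n$ workers use the same relays, with their schedules shifted by distinct offsets modulo $P$. Each relay also receives the force $-\frac12[\varphi]_{t^*}(t)\,y(t-\sigma)$, where $t^*$ and $t^*-\sigma$ differ modulo $P$ from its $n$ writing times. For small $\nu$, the pulse windows of a relay are disjoint from one another and from $(t^*-\sigma,t^*-\sigma+\nu)$. Likewise, no force acts on a worker during its reading windows $(r_l,r_l+\nu)$.

Put $s=r_l+\sigma+d=r_k-d$. For $0\le v\le\nu$, integration of the second force in (16) gives

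$$
y(s+v)=y(s)+\mu\,\varphi(v/\nu)\,x(r_l)+O(\sqrt\nu). \tag{17}
$$

The error, measured in $L^2$, is a linear combination of noise increments over intervals of length at most $\nu$. It vanishes when there is no noise. Up to such errors, the relay returns to $y(s)$ at the end of the window, and the third force in (16) has integral $a_{kl}x(r_l)$. The relay's own value $y(s)$ drops out because $\int\psi=0$.

Without noise, and after an initial transient, each worker therefore follows (15) exactly outside the pulse windows. Each relay is halved once per period. Values inside the windows are bounded linear combinations of values outside them. Hence the cell is stable for every $\mu$.

With noise, these contracting recursions receive errors of size $O(\sqrt\nu)$ per period. Outside the windows, the steady state is thus within $O(\sqrt\nu)$ of the ideal one in $L^2$. The windows occupy a fraction $O(\nu)$ of the time, and the variances inside them stay bounded as $\nu\to0$. So, for fixed $n$, all costs tend to their ideal values. An ideal relay is a Brownian motion with one halving kick per period, and its cost does not depend on $n$. The strengths are $1/(2P)$ for a relay and $-P^{-1}\sum_ka_{kk}$ for a worker. A small $\nu$ now gives the stated bounds at $\mu=1$.

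Finally, at $\mu=0$ the nodes decouple. Each obeys an equation as in Lemma 1, with $\int_0^Pa=\frac12$ and a delay less than $P$. Linear interpolation from $a$ to its mean preserves these properties. Joining this path smoothly to the path in $\mu$ shows that the cell is deformable. ∎

We next let the network supply its own clock. Near the stability threshold, a delayed mode performs large oscillations with a long lifetime [4]. The phase of such a mode can take the place of $t$ in (12).

**Lemma 3.** *Fix $\varepsilon>0$ and finitely many deformable cells of a common period $P>2\pi e\sigma$. There is a finite set of auxiliary nodes with reaction time $\sigma$, to which any number of copies of the cells can be attached by smooth time-independent couplings (2), with no new transmission delays, so that the following holds.*

*A certain average $\rho$ of auxiliary nodes is a Brownian motion, and $\langle(h_i-\rho)^2\rangle$ is bounded in time for every node. For a cell node, the upper time average of this quantity is at most its cost plus $\varepsilon$, and $\lim_{t\to\infty}\lambda_i(t)$ is within $\varepsilon$ of its strength. The bounds do not depend on the number of copies.*

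*Proof.* Let $\rho$ be the average of $m$ reference nodes, each subject to the force

$$
-\frac1{2\tau_i}\,(h_i-\rho)(t-\tau_i), \tag{18}
$$

with $\tau_i=\sigma$. These forces sum to zero, so $\rho$ is a Brownian motion of variance $t/m$. The differences $h_i-\rho$ have bounded variance by Lemma 1.

Two more nodes form the clock $c=(h_1-\rho)+\mathrm i(h_2-\rho)$. With $\omega=2\pi/P$ and a small $\Delta>0$, choose their forces so that

$$
\partial_tc=(1-\Delta)\,\mathrm i\omega e^{\mathrm i\omega\sigma}c(t-\sigma)+\dot\zeta,\qquad
\zeta=B_1+\mathrm iB_2-(1+\mathrm i)\rho . \tag{19}
$$

The covariance matrix of $\zeta(1)\in\mathbb R^2$ lies between $I$ and $3I$, so the clock estimates below are uniform in $m$.

The characteristic equation is $s=(1-\Delta)\mathrm i\omega e^{\mathrm i\omega\sigma}e^{-s\sigma}$. For ${\rm Re}\,s\ge-1/\sigma$, its right side has modulus at most $e\omega<1/\sigma$. By Rouché's theorem, there is exactly one root in that half-plane:

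$$
s_\Delta=\mathrm i\omega-\frac{\mathrm i\omega+\omega^2\sigma}{1+\omega^2\sigma^2}\,\Delta+O(\Delta^2).
$$

Shifting the Laplace inversion contour to ${\rm Re}\,s=-1/\sigma$ gives $c(t)=\int_0^tG(t-t')\,d\zeta(t')$, where $G=0$ at negative times and

$$
G(t)=\frac{e^{s_\Delta t}}{1+\sigma s_\Delta}+O(e^{-t/\sigma})
$$

uniformly for small $\Delta$. Thus $c(t)$ converges in law to a centered Gaussian variable with second moment of order $1/\Delta$. Also, for some $b>0$, every $H$ and all $|v|\le H$,

$$
|G(t+v)-e^{\mathrm i\omega v}G(t)|\le C_H\big(\Delta e^{-b\Delta|t|}+e^{-|t|/\sigma}\big). \tag{20}
$$

In particular, $c(t+v)-e^{\mathrm i\omega v}c(t)$ is bounded in $L^2$, uniformly in $t$ and $\Delta$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near zero and to $1$ on $[1,\infty)$. For each cell define

$$
\mathcal K_{ij}(c)=K^{\chi(|c|)}_{ij}\big(\tau_i+\omega^{-1}\arg c\big).
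$$

Since $K^0$ is constant, $\mathcal K$ is smooth, bounded and Lipschitz on the whole plane. With a scale $\ell$ to be chosen, give cell node $i$ the time-independent coupling

$$
F_i=\sum_j\mathcal K_{ij}\big(c(t-\tau_i)/\ell\big)\,\big[h_j(t-\theta_{ij})-\rho(t-\tau_i)\big], \tag{21}
$$

where $j$ runs over its own cell. Then $z_i=h_i-\rho$ obeys (12) with bounded random coefficients and an extra forcing due to $\rho$. Over an interval of fixed length, the integrated extra forcing has supremum $O(m^{-1/2})$ in every $L^p$ with $p<\infty$.

We must show that occasional failures of the clock do not make the moments grow. The matrices $K^\mu(\cdot+s)$ form a compact family of stable periodic cells. Each contracts over some whole number of periods, and this persists in a neighborhood of $(\mu,s)$. A finite cover yields a time $S$ over which all their propagators have norm at most $\frac14$.

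Consider consecutive intervals $[s_j,s_j+S]$. Let $\Pi_j$ be the propagator of the random system over the $j$th interval, and put

$$
E_j=\int_{-\tau_{\max}}^S|c(s_j+v)-e^{\mathrm i\omega v}c(s_j)|^2dv .
$$

Replacing $c(s_j+v)$ by $e^{\mathrm i\omega v}c(s_j)$ turns the coefficients into a member of the compact family. By Gronwall's inequality, the propagator is Lipschitz in the $L^1$ norm of the bounded coefficients. Since $\frac14+x\le\frac12e^{2x^2}$,

$$
\|\Pi_j\|\le\tfrac14+C\sqrt{E_j}/\ell\le\tfrac12\exp(2C^2E_j/\ell^2). \tag{22}
$$

The sum $E_1+\dots+E_k$ is the squared norm of a centered Gaussian vector, obtained from the noise by an integral operator with the kernel in (20). The row and column integrals of the modulus of that kernel are bounded independently of $k$ and $\Delta$. By the Schur test, the covariance eigenvalues $\gamma_l$ are at most a constant $C'$. Equation (20) also gives $\sum_l\gamma_l\le C'k$, after increasing $C'$. Hence, for $0\le a\le1/(4C')$,

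$$
\big\langle e^{a(E_1+\dots+E_k)}\big\rangle=\prod_l(1-2a\gamma_l)^{-1/2}\le e^{2aC'k}.
$$

We can therefore fix $\ell$, independently of $\Delta$ and $m$, so that

$$
\big\langle\|\Pi_k\cdots\Pi_1\|^8\big\rangle\le2^{-7k}. \tag{23}
$$

The forcing in one interval produces a response that is bounded in $L^8$. Summing these responses with (23) and Hölder's inequality bounds the history of $z$ in $L^4$, uniformly in $t$, $\Delta$ and $m$. A second use of Hölder's inequality shows that the history at time $t-H$ contributes at most $Ce^{-\kappa H}$ to $z(t)$ in $L^2$, with a fixed $\kappa>0$.

Now fix $H$. Let $o(1)$ denote a quantity that vanishes when first $t\to\infty$ and then $\Delta\to0$. In this limit $|c(t)|\to\infty$ in probability, while $c(t+v)-e^{\mathrm i\omega v}c(t)$ stays bounded in $L^2$. For $|c|\ge\ell$, the coefficients depend only on $\arg c$. Consequently their $L^1$ distance on $[t-H,t]$ from

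$$
t'\mapsto K^1\big(t'-t+\omega^{-1}\arg c(t)\big) \tag{24}
$$

tends to zero in probability.

Let $\hat z$ solve (12) on $[t-H,t]$ with the coefficients (24), zero initial history and the same cell noise. Gronwall's inequality and the preceding bounds give

$$
\|z_i(t)-\hat z_i(t)\|_{L^2}\le Ce^{-\kappa H}+C_Hm^{-1/2}+o(1).
$$

The clock is independent of the cell noise, so $\langle\hat z_i(t)^2\rangle\le\langle v_i(\omega^{-1}\arg c(t))\rangle$. Since $\arg c(t+v)-\arg c(t)\to\omega v$ modulo $2\pi$ in probability, the average of the right side over one period is the cost of node $i$ plus $o(1)$.

In the same way, the period average of $\lambda_i(t)=-\langle\mathcal K_{ii}(c(t-\tau_i)/\ell)\rangle$ is the strength plus $o(1)$. The limit of $\lambda_i(t)$ exists because $c(t)$ converges in law. It remains to choose $H$ large, then $m$ large and $\Delta$ small. The auxiliary nodes receive no input from the cells, so the number of copies plays no role. ∎

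We can now prove Theorem 2. Apply Lemma 2 to the given reaction times. Choose $n$ so large that $L/n$ is less than the limiting fraction of fastest nodes, and $(C_0+|\lambda|+1)L/n<\varepsilon$. Apply Lemma 3 to the resulting cells.

For large $N$, set aside the auxiliary nodes. Group the slower nodes into cells, taking their relays from among the fastest nodes, and then group the remaining fastest nodes into cells. A bounded number of nodes is left over; give them the force (18). The relays form a fraction at most $L/n$ of the network, and the auxiliary and leftover nodes contribute $O(1/N)$ to all averages.

Since $w^2\le N^{-1}\sum_i(h_i-\rho)^2$, we obtain $W\le\mathcal L(\lambda)+O(\varepsilon)$, with mean coupling strength $\lambda+O(\varepsilon)$. Also, $\bar h-\rho$ has a second moment bounded uniformly in $t$ and $N$, and $\rho$ is a Brownian motion. Hence $V$ is bounded. Renaming $\varepsilon$ proves Theorem 2.

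For the upper bound of Theorem 3 no relays are needed. Take the one-node cell $\partial_tx=-a(t)x(t-\tau)+\eta$, with

$$
a(t)=\frac{\alpha}{\nu}\sum_k\varphi\Big(\frac{t-k\delta}{\nu}\Big),\qquad \delta=\frac{\tau+\nu}2,\qquad \alpha=0.45,
$$

and let $P$ be a large multiple of $\delta$. The integral of $a$ over one delay is at most $2\alpha<1$. This remains true when $a$ is interpolated to its mean, so the cell is deformable by Lemma 1.

The values $X_k=x(k\delta+\nu)$ satisfy

$$
X_k=X_{k-1}-\alpha X_{k-2}+\xi_k+O(\sqrt\nu),
$$

with independent Gaussian $\xi_k$ of variance $\delta$. Without the error term, this stable autoregression has variance $\delta(1+\alpha)/[\alpha(1-\alpha)(2+\alpha)]$. Diffusion between pulses adds $\delta/2$ on average. As $\nu\to0$ the cost therefore tends, in the original units, to

$$
D\tau\Big[\frac{1+\alpha}{\alpha(1-\alpha)(2+\alpha)}+\frac12\Big]=2.891\ldots\,D\tau . \tag{25}
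$$

Lemma 3 with $\sigma=\tau$ introduces no transmission delays. Attaching a large number of copies of this cell proves Theorem 3.

To summarize, consider large networks with finitely many reaction times, each carried by a positive fraction of the nodes, with freely chosen transmission delays and with $V=o(N)$. Theorems 1 and 2 show that the synchronization limit over all memoryless couplings is

$$
W_{\min}=2D\bar\tau+\tfrac12D\tau_{\min}. \tag{26}
$$

The first term is imposed by causality. The second is the price of having no memory. It depends only on the fastest reaction time, because an arbitrarily small fraction of fast nodes can serve as memory for all the others.

For equal reaction times, the linear scaling function (1) is replaced by

$$
f_{\rm opt}(\Lambda)=\tfrac52+\tfrac23\big(\Lambda-\tfrac32\big)^2,\qquad\Lambda=\lambda\tau . \tag{27}
$$

The trade-off between coupling strength and delay found in [3,4] thus persists for arbitrary memoryless couplings, with its optimum at $\lambda\tau=\frac32$.

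Our constructions use large gains of both signs, and link weights that depend on the states of other nodes. We have not determined the limit for bounded or pairwise couplings. For strictly uniform delays, we have shown that the linear value $3.064\,D\tau$ is not the limit, but the exact value between $2.5\,D\tau$ and $2.9\,D\tau$ remains open.

**References**

[1] A. Arenas, A. Díaz-Guilera, J. Kurths, Y. Moreno and C. Zhou, Phys. Rep. **469**, 93 (2008).

[2] R. Olfati-Saber and R. M. Murray, IEEE Trans. Autom. Control **49**, 1520 (2004).

[3] D. Hunt, G. Korniss and B. K. Szymanski, Phys. Rev. Lett. **105**, 068701 (2010); arXiv:1005.3529.

[4] S. Hod, Phys. Rev. Lett. **105**, 208701 (2010).

[5] U. Küchler and B. Mensch, Stochastics Stochastics Rep. **40**, 23 (1992).

[6] D. Hunt, B. K. Szymanski and G. Korniss, Phys. Rev. E **86**, 056114 (2012); arXiv:1209.4240.

[7] Y. Ghaedsharaf, M. Siami, C. Somarakis and N. Motee, arXiv:1810.08287, Theorem 4.1.

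[8] D. L. Kleinman, IEEE Trans. Autom. Control **14**, 524 (1969).

[9] I. Lestas, G. Vinnicombe and J. Paulsson, Nature **467**, 174 (2010).

[10] H. S. Witsenhausen, SIAM J. Control **6**, 131 (1968).

[11] T. Insperger, IEEE Trans. Control Syst. Technol. **14**, 974 (2006).

[12] A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).

[13] E. A. Novikov, Sov. Phys. JETP **20**, 1290 (1965).

[14] H. J. Sussmann and W. Liu, in *Proceedings of the 30th IEEE Conference on Decision and Control* (1991), p. 437.
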